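# Spectral thresholds for the convergence of the generalized Gauss-Seidel method for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{n\times n}$ have diagonal entries greater than one, and let $r(A)$ be the largest spectral radius of the classical Gauss-Seidel iteration over the interval matrix $[A-I,A+I]$. We ask how small $r(A)$ must be for the generalized Gauss-Seidel (GGS) method to solve $Ax-|x|=b$. No bound independent of $n$ suffices: for every large $n$ we construct a sparse equation with $r(A)=O(\log n/n)$ on which the method, started at zero, enters an attracting cycle of period five. Conversely, $r(A)<cn^{-3}$, with an absolute constant $c>0$, implies convergence for every right-hand side and initial vector. For sequences in which at most $m$ components keep changing sign, with $m\ge2$ fixed, the threshold has exact order $\log n/n$. Without this restriction, its order remains open between the two bounds.

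**Keywords:** Absolute value equation, Gauss-Seidel iteration, Spectral radius, Periodic orbit, Kalman conjecture.

**AMS Subject Classification:** 65F10, 65H10, 93D09.

## 1 Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b,\tag{1}$$

where $A=(a_{ij})\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Mangasarian and Meyer [10] related it to the linear complementarity problem, and a survey is given in [7]. Throughout, we assume that $a_{ii}>1$ for all $i$. Write $A=D-E-F$ with $D$ diagonal, $E$ strictly lower triangular and $F$ strictly upper triangular. Edalatpour, Hezari and Salkuyeh [4] introduced the generalized Gauss-Seidel (GGS) method

$$(D-E)x^{(k+1)}-|x^{(k+1)}|=Fx^{(k)}+b,\qquad k=0,1,\ldots.\tag{2}$$

For a solvable AVE, they proved convergence in two cases. In the first, $D-E-I$ is strictly row diagonally dominant and

$$\|(D-E)^{-1}F\|_\infty+\|(D-E)^{-1}\|_\infty<1.\tag{3}$$

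In the second, $A-I$ is an $H_+$-matrix. Luo et al. [8] removed the solvability assumption and extended both results to $Ax-B|x|=b$.

For linear systems, all such conditions are subsumed by one condition on the spectral radius. Its counterpart for (2) is $r(A)<1$, where

$$r(A)=\max\big\{\rho\big((D-\Sigma-E)^{-1}F\big):\ \Sigma\text{ diagonal},\ |\Sigma|\le I\big\}.\tag{4}$$

This condition says that the classical Gauss-Seidel method converges for every matrix in $[A-I,A+I]$, and it follows from either hypothesis of [4]. It makes all these matrices nonsingular, so (1) has a unique solution for every $b$ [7, Theorem 3].

The condition $r(A)<1$ is sufficient for convergence in two classical settings. For a Z-matrix, it makes $A-I$ an M-matrix [14], and [4] applies. For a symmetric matrix, it makes $A-I$ positive definite by the Ostrowski-Reich theorem [14]. Then (2) is cyclic coordinate minimization of a smooth uniformly convex function, which converges [11, Section 14.6].

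In this paper, we ask how far the hypotheses of [4] can be relaxed towards $r(A)<1$ for general matrices. A component of a sequence is called *oscillating* if it is positive infinitely often and negative infinitely often. Let $r^*(n,m)$ be the infimum of $r(A)$ over all AVEs of order $n$ that have a nonconvergent GGS sequence with at most $m$ oscillating components. Thus $r^*(n,n)$ is the threshold for convergence from every initial vector and for every $b$. For $n\ge25000$ and $2\le m\le n$, we prove

$$\frac{\log(1+n/m)}{10^6\,m^2n}\ \le\ r^*(n,m)\ \le\ \frac{800\log n}{n},\qquad\text{whereas}\quad r^*(n,1)\ge\frac1{120}.\tag{5}$$

For fixed $m\ge2$, the two bounds have the same order. For $m=n$, they show that the threshold tends to zero, but only polynomially. The constants are not optimized.

Stability of all linearizations is known not to imply global stability in general. This is the subject of the discrete Markus-Yamabe problem [3], and it also fails for continuous piecewise linear maps [5]. Heath, Carrasco and de la Sen [6] disproved the discrete-time Kalman conjecture, which concerns feedback through one scalar nonlinearity. Seiler and Carrasco [13] constructed periodic counterexamples systematically by Fourier analysis. Our construction also prescribes a periodic orbit through its Fourier coefficients, but it lets the spectral radius tend to zero. In our setting this is impossible when only one slope varies.

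In the positive direction, Bochi [1] and Breuillard [2] bounded the growth of matrix products by spectral radii of short products. For general families, products of length at least $n$ are needed [2]. We show that single factors suffice for the Gauss-Seidel matrices in (4), at a polynomial loss. To our knowledge, neither bound on $r^*(n,m)$ in (5) was known.

Section 2 collects notation and elementary lemmas. The lower bounds in (5) are proved in Section 3 and the upper bound in Section 4. Section 5 gives two examples of order three, and Section 6 concludes the paper.

## 2 Preliminaries

Logarithms are natural, $e_i$ is the $i$-th unit vector, and $\mathcal C=[-1,1]^n$. For $\sigma\in\mathcal C$, put

$$H=(D^2-I)^{-1},\qquad S_\sigma=H(D+\operatorname{diag}\sigma),\qquad T_\sigma=(I-S_\sigma E)^{-1}S_\sigma F.$$

The $i$-th diagonal entry of $S_\sigma$ ranges over $[1/(a_{ii}+1),1/(a_{ii}-1)]$. Hence the $T_\sigma$ are exactly the matrices in (4). With $B(z)=E+zF$, we have $I-S_\sigma B(z)=(I-S_\sigma E)(I-zT_\sigma)$, and therefore

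$$\Delta_\sigma(z):=\det(I-zT_\sigma)=\det(I-B(z)S_\sigma).\tag{6}$$

**Lemma 1.** *The differences $d^{(k)}=x^{(k+1)}-x^{(k)}$ of a GGS sequence satisfy $d^{(k+1)}=T_{\sigma^k}d^{(k)}$ for some $\sigma^k\in\mathcal C$. If component $i$ is not oscillating, then $\sigma_i^k$ can be taken constant for large $k$.*

*Proof.* The solution of $a_{ii}x-|x|=s$ is $\varphi_i(s)=(a_{ii}s+|s|)/(a_{ii}^2-1)$. So (2) reads $x^{(k+1)}=\varphi(Ex^{(k+1)}+Fx^{(k)}+b)$. Taking secant slopes gives $d^{(k+1)}=S_{\sigma^k}(Ed^{(k+1)}+Fd^{(k)})$. The function $\varphi_i$ preserves signs and is linear on each closed half-line, which gives the last claim. □

Let $r_0(A)$ be the maximum of $\rho(T_\sigma)$ over $\sigma\in\{-1,1\}^n$. This is the worst local convergence factor of (2), over all $b$, at a solution without zero components.

**Lemma 2.** *We have $r_0(A)\le r(A)\le n\,r_0(A)$.*

*Proof.* Let $n\,r_0(A)|z|<1$. At a vertex $\sigma$, each of the $n$ factors $1-\lambda z$ of $\Delta_\sigma(z)$ has argument of modulus less than $\arcsin(1/n)\le\pi/(2n)$. Hence $\operatorname{Re}\Delta_\sigma(z)>0$. By (6), $\Delta_\sigma(z)$ is affine in each $\sigma_i$, so its real part is positive on all of $\mathcal C$. □

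For $g(z)=\sum_j g_jz^j$ analytic in the unit disc, define

$$\|g\|_R=\sum_j|g_j|R^j,\qquad M(g)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\big|g(e^{\mathrm i\theta}/50)\big|\,d\theta\Big).$$

The norm $\|\cdot\|_R$ is submultiplicative, and $M$ is multiplicative. The next lemma uses Mahler's argument [9].

**Lemma 3.** *Let $g=P/\Delta$, where $P$ is a polynomial of degree at most $n$ and $\Delta=\prod_{i=1}^n(1-\lambda_iz)$ with $|\lambda_i|\le1$. For $0<R\le1/50$, we have $\|g\|_R\le e^{52nR}M(g)$. If $g(0)=0$, the right-hand side may be multiplied by $50R$.*

*Proof.* Jensen's formula gives $M(\Delta)=1$ and $M(z-\alpha)=\max\{1/50,|\alpha|\}$. Hence $\|z-\alpha\|_R\le(1+50R)M(z-\alpha)$, and $\|z\|_R=50R\,M(z)$. Factor $P$ and use $\|1/\Delta\|_R\le(1-R)^{-n}\le e^{2nR}$. □

Finally, a *closed walk* of length $k\ge1$ is a sequence of indices $(i_1,\ldots,i_k)$ with edges $(i_1,i_2),\ldots,(i_k,i_1)$. It is a *cycle* if the indices are distinct. Its *weight* in a matrix $X$ is the product of the numbers $|X_{ij}|$ over its edges.

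## 3 A spectral condition for the convergence of GGS

In Lemmas 4–7 we assume that $r(A)\le1$. The general case will follow by scaling $F$. By (6), the matrix

$$G^\sigma(z)=(I-B(z)S_\sigma)^{-1}B(z)H$$

is analytic in the unit disc. Its entries have the form required in Lemma 3, and $G^\sigma(0)$ is strictly lower triangular. For $\sigma,\tau\in\mathcal C$, the resolvent identity gives

$$(I-BS_\tau)^{-1}-(I-BS_\sigma)^{-1}=G^\tau\operatorname{diag}(\tau-\sigma)(I-BS_\sigma)^{-1},\tag{7}$$

and hence

$$G^\tau-G^\sigma=G^\tau\operatorname{diag}(\tau-\sigma)G^\sigma.\tag{8}$$

In particular, if $\tau=\sigma+se_i$, then

$$\frac{\Delta_\tau}{\Delta_\sigma}=1-sG^\sigma_{ii},\qquad G^\tau=G^\sigma+\frac{s}{1-sG^\sigma_{ii}}\,G^\sigma e_ie_i^TG^\sigma.\tag{9}$$

**Lemma 4.** *For $\sigma\in\mathcal C$ and $|z|\le1/50$, we have $|G^\sigma_{ii}(z)|\le1/10$.*

*Proof.* Choose $s=\pm1$ with $\sigma+se_i\in\mathcal C$. By (9), $1-tsG^\sigma_{ii}$ has no zero in the unit disc for $0\le t\le1$. So $1-sG_{ii}^\sigma$ omits $(-\infty,0]$. Its principal square root has positive real part and equals $1$ at $z=0$. By the Schwarz lemma, this root is $(1+u)/(1-u)$ with $|u(z)|\le|z|$. Therefore

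$$|G^\sigma_{ii}|=\frac{4|u|}{|1-u|^2}\le\frac{200}{49^2}<\frac1{10}.\qquad\square$$

The next lemma is an analogue, for complex matrices under real perturbations, of Rump's bound on cycle products in terms of the sign-real spectral radius [12].

**Lemma 5.** *For $\sigma\in\mathcal C$ and $|z|\le1/50$, every cycle of length $k$ has weight at most $f(k)=12^{k-1}/(10k^2)$ in $G^\sigma(z)$.*

*Proof.* Fix $z$. We use induction on $k$, for all $\sigma$ at once. The case $k=1$ is Lemma 4.

Let $k\ge2$, and suppose that the cycle $(i_1,\ldots,i_{k-1},i)$ has weight $w>f(k)$ in $G=G^\sigma(z)$. Choose $s=\pm1$ with $\tau=\sigma+se_i\in\mathcal C$. By (9) and Lemma 4,

$$G^\tau=G+\kappa Ge_ie_i^TG,\qquad 10/11\le|\kappa|\le10/9.$$

For $1\le j\le k-2$, put $\alpha_j=|G_{i_ji}G_{ii_{j+1}}/G_{i_ji_{j+1}}|$. Then $\alpha_jw$ is the product of the weights of the shorter cycles $(i_1,\ldots,i_j,i)$ and $(i_{j+1},\ldots,i_{k-1},i)$. Consequently,

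$$\sum_j\alpha_j\le\sum_j\frac{f(j+1)f(k-j)}{f(k)}\le\frac1{10}\sum_j\Big(\frac1{j+1}+\frac1{k-j}\Big)^2\le\frac4{10}\Big(\frac{\pi^2}6-1\Big)<0.26.$$

On passing from $G$ to $G^\tau$, the product of the moduli along the path $i_1,\ldots,i_{k-1}$ is therefore multiplied by at least $1-|\kappa|\sum_j\alpha_j\ge0.7$. The closing edge satisfies

$$|G^\tau_{i_{k-1}i_1}|\ge\tfrac{10}{11}|G_{i_{k-1}i}G_{ii_1}|-|G_{i_{k-1}i_1}|.$$

Applying the induction hypothesis to $(i_1,\ldots,i_{k-1})$, in both $G^\tau$ and $G$, gives

$$f(k-1)\ge0.7\big(\tfrac{10}{11}w-f(k-1)\big).$$

Thus $w\le3f(k-1)\le f(k)$, a contradiction. □

Every cycle has an edge $(i,j)$ with $i\le j$, and on this edge $G^\sigma_{ij}(0)=0$. Lemmas 3 and 5 and the multiplicativity of $M$ now give

$$\prod_{(i,j)\text{ in the cycle}}\|G^\sigma_{ij}\|_R\le12^k\,R\,e^{52knR}\tag{10}$$

for every cycle of length $k$, every $\sigma\in\mathcal C$ and $0<R\le1/50$.

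In (10), all edges use the same $\sigma$. The main step is to let each edge choose its own. Fix a set $J$ of $m\ge1$ indices. Let $\mathcal C_J\subseteq\mathcal C$ be obtained by fixing the coordinates outside $J$ at arbitrary values. Define the $m\times m$ matrix $\Omega(R)$ by

$$\Omega_{ij}(R)=\max_{\sigma\in\mathcal C_J}\|G^\sigma_{ij}\|_R,\qquad i,j\in J.$$

**Lemma 6.** *If $R>0$ and $Re^{52mnR}<(96m)^{-2}$, then $\rho(\Omega(R))\le24m$.*

*Proof.* For $0\le t\le R$, let $\mu(t)$ be the largest weight of a cycle in $\Omega(t)/24$. This function is continuous, and $\mu(0)=0$. A closed walk decomposes into cycles. So whenever $\mu(t)\le1$, every closed walk has weight at most $\mu(t)$ in $\Omega(t)/24$.

Put $\mu_0=(96m)^{-2}$. We claim that $\mu(R)<\mu_0$. Otherwise $\mu(t)=\mu_0$ for some $t\in(0,R]$. Write $\Omega=\Omega(t)$, and take a cycle of weight $\mu_0$ in $\Omega/24$, of length $k\le m$. For each of its edges $e=(i,j)$, choose $\sigma^e\in\mathcal C_J$ attaining $\Omega_{ij}$, and put

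$$\alpha_e(l)=\Omega_{il}\Omega_{lj}/\Omega_{ij},\qquad l\in J.$$

Insert $l$ into two different edges $e,e'$ of the cycle. The resulting closed walk has weight $\mu_0\alpha_e(l)\alpha_{e'}(l)/24^2$. It visits $l$ twice, so it splits into two closed walks and has weight at most $\mu_0^2$. Hence

$$\alpha_e(l)\alpha_{e'}(l)\le24^2\mu_0=(4m)^{-2}.$$

For each $l\in J$, at most one edge therefore has $\alpha_e(l)>1/(4m)$. Set $\sigma_l=\sigma_l^e$ if there is such an edge, and $\sigma_l=0$ otherwise. This defines a single $\sigma\in\mathcal C_J$. By (8), every edge $e=(i,j)$ of the cycle satisfies

$$\|G^\sigma_{ij}-G^{\sigma^e}_{ij}\|_t\le2\sum_{l:\,\sigma_l\ne\sigma_l^e}\Omega_{il}\Omega_{lj}\le\tfrac12\Omega_{ij}.$$

Thus $\Omega_{ij}\le2\|G^\sigma_{ij}\|_t$ on every edge. Now (10) gives $\mu_0\le te^{52knt}<\mu_0$, a contradiction.

It follows that every closed walk of length $k$ has weight at most $24^k$ in $\Omega(R)$. Hence $\operatorname{tr}\Omega(R)^k\le(24m)^k$ for all $k$, which proves the lemma. □

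**Lemma 7.** *Let $0<R\le1/50$, $\sigma^k\in\mathcal C_J$ and $d^{(k+1)}=T_{\sigma^k}d^{(k)}$. Then*

$$\limsup_{k\to\infty}\|d^{(k)}\|^{1/k}\le\lambda:=\frac{1+2\rho(\Omega(R))}{R}.$$

*Proof.* For a vector $d$, define the vector of power series

$$y(\sigma,d)=(I-B(z)S_\sigma)^{-1}Fd=S_\sigma^{-1}\sum_{j\ge0}z^jT_\sigma^{j+1}d.$$

The second expression gives $\|y_i(\sigma,T_\sigma d)\|_R\le R^{-1}\|y_i(\sigma,d)\|_R$. The first, together with (7), gives

$$y(\tau,d)=y(\sigma,d)+G^\tau\operatorname{diag}(\tau-\sigma)\,y(\sigma,d).$$

Let $Y^{(k)}$ have the components $\|y_i(\sigma^k,d^{(k)})\|_R$, $i\in J$. Since $\sigma^{k+1}-\sigma^k$ is supported on $J$, we obtain

$$0\le Y^{(k+1)}\le R^{-1}(I+2\Omega(R))\,Y^{(k)}.$$

Hence $\limsup\|Y^{(k)}\|^{1/k}\le\lambda$.

It remains to control the other components. The constant term of $y(\sigma^k,d^{(k)})$ is $s^{(k)}=Ed^{(k+1)}+Fd^{(k)}$, and $d^{(k+1)}=S_{\sigma^k}s^{(k)}$. For any fixed $\tau\in\mathcal C_J$, it follows that

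$$d^{(k+1)}=T_\tau d^{(k)}+(I-S_\tau E)^{-1}(S_{\sigma^k}-S_\tau)s^{(k)}.$$

The last term involves only the components of $s^{(k)}$ in $J$, so it is $O(\|Y^{(k)}\|)$. Since $\rho(T_\tau)\le1<\lambda$, the claim follows. □

We can now state the convergence theorem, in which $r(A)$ is arbitrary. Put

$$K(n,1)=120,\qquad K(n,m)=\frac{10^6\,m^2n}{\log(1+n/m)}\quad(2\le m\le n).$$

**Theorem 1.** *Let the diagonal entries of $A$ exceed one, and let $1\le m\le n$. Every GGS sequence with at most $m$ oscillating components satisfies*

$$\limsup_{k\to\infty}\|x^{(k+1)}-x^{(k)}\|^{1/k}\le K(n,m)\,r(A).$$

*If $K(n,m)\,r(A)<1$, every such sequence converges R-linearly to the unique solution of (1).*

*Proof.* Choose $J$ of size $m$ containing the oscillating components. By Lemma 1, $d^{(k+1)}=T_{\sigma^k}d^{(k)}$ with $\sigma^k$ in a fixed set $\mathcal C_J$ for large $k$. For any $r>r(A)$, replacing $F$ by $F/r$ and $d^{(k)}$ by $r^{-k}d^{(k)}$ preserves this recurrence. It therefore suffices to assume $r(A)\le1$ and to find $R$ for which $\lambda\le K(n,m)$ in Lemma 7.

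If $m=1$, take $R=1/100$. Lemma 4, Cauchy's estimates and $G^\sigma_{ii}(0)=0$ give $\Omega(R)\le\frac1{10}\sum_{j\ge1}2^{-j}=\frac1{10}$. So $\lambda\le120$.

If $m\ge2$, take

$$\xi=\frac{n}{178m},\qquad R=\frac{\log(1+\xi)}{104\,mn}.$$

Since $\sqrt{1+\xi}\,\log(1+\xi)\le\xi$, we have

$$Re^{52mnR}\le\frac{\xi}{104\,mn}=\frac1{18512\,m^2}<(96m)^{-2}.$$

Lemma 6 gives $\lambda\le49m/R$. By concavity, $\log(1+\xi)\ge\log(1+n/m)/178$. As $49\cdot18512<10^6$, we obtain $\lambda\le K(n,m)$.

If $K(n,m)r(A)<1$, the differences decay geometrically. The sequence then converges, and its limit solves (1). The solution is unique because $r(A)<1$. □

Taking $m=n$ removes the assumption on the sequence. With Lemma 2, we obtain the following.

**Corollary 1.** *Let the diagonal entries of $A$ exceed one. If*

$$r(A)<\frac1{2\cdot10^6\,n^3}\qquad\text{or}\qquad r_0(A)<\frac1{2\cdot10^6\,n^4},$$

*then the GGS method converges to the unique solution of (1) for every $b$ and every initial vector.*

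## 4 Nonconvergence with a small spectral radius

We build a loop containing two filters, each of which strongly amplifies one frequency of a signal of period five. The product of their transfer functions is close to one on a disc of radius of order $n/\log n$. This keeps all the linear iterations strongly stable. The absolute values, however, convert each frequency into the other between the filters, so the nonlinear iteration benefits from both amplifications.

For an integer $N\ge1$, put

$$c_j=\cos\frac{(2j-1)\pi}{4N},\qquad Q(u)=\prod_{j=1}^N(1+2c_ju+u^2).$$

**Lemma 8.** *The following statements hold.*

*(a) $Q(u)Q(-u)=1+u^{4N}$.*

*(b) If $|u|=\delta\le0.04$ and $\operatorname{Re}u\le-0.3\delta$, then $|Q(u)|\le e^{-N\delta/3}$.*

*(c) If $|u|\le1/6$ and $\xi,\eta\ge1$, then*

$$|(\xi-u)(\eta-u)+(2+2c_j)u|\ge|1+2c_ju+u^2|>0.$$

*Proof.* In (a), both sides are monic and have the same zeros.

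For (b), factor each quadratic as $(1+e^{\mathrm i\theta}u)(1+e^{-\mathrm i\theta}u)$ and use $|1+v|\le\exp(\operatorname{Re}v+|v|^2/2)$. Since $\sum_jc_j=1/(2\sin(\pi/4N))\ge2N/\pi$, we get

$$\log|Q(u)|\le-1.2N\delta/\pi+N\delta^2\le-N\delta/3.$$

In (c), the expression equals $(\eta-u)(\xi+v)$, where $v=-u+(2+2c_j)u/(\eta-u)$ satisfies $|v|\le\frac16+\frac45<1$. Its modulus is thus positive and increasing in $\xi\ge1$. By symmetry, the same holds for $\eta$. At $\xi=\eta=1$ the expression is $1+2c_ju+u^2$. □

**Theorem 2.** *Let $a>1$ and $n\ge25000$. There is an AVE (1) of order $n$, with $D=aI$ and at most nine nonzero entries in each row of $A$, such that*

$$r(A)\le\frac{800\log n}{n}<1,$$

*and the GGS sequence starting at $x^{(0)}=0$ has least period five from $x^{(1)}$ on. The AVE can be chosen so that either*

*(i) exactly two components oscillate, or*

*(ii) exactly four components oscillate and the periodic orbit is attracting.*

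*Proof.* Put $q=(a-1)/(a+1)$ and $\psi(s)=qs+(1-q)\max\{s,0\}$. For $A=aI-(a-1)W$, where $W$ has zero diagonal, a GGS sweep reads

$$x_i=\psi\Big(\sum_{j<i}w_{ij}x_j+\sum_{j>i}w_{ij}x_j'+\frac{b_i}{a-1}\Big),\tag{11}$$

where a prime denotes the value from the preceding sweep. The matrices $T_\sigma$ arise by deleting $b$ and replacing $\psi$ in row $i$ by multiplication by an arbitrary slope in $[q,1]$. We specify $W$ and $b$ by listing the equations (11).

*Step 1: the equations.* Let

$$N=\Big\lfloor\frac{n-15}8\Big\rfloor,\qquad\delta=\frac{15\log N}N,\qquad\zeta=e^{2\pi\mathrm i/5}.$$

Then $N\ge3123$, $\delta\le0.04$ and $6\delta\le800\log n/n$. Take $\omega=1$ in case (i) and $\omega=1/2$ in case (ii), and put

$$\kappa=\min\{\omega,\cos(\pi/5)\},\qquad\beta=(1-\sqrt5)/5.$$

For $\nu=1,2$ and $d=1,\ldots,5$, define

$$\bar\nu=3-\nu,\quad\epsilon_\nu=(-1)^\nu\delta,\quad Z_\nu=Q(\epsilon_\nu\zeta^\nu),\quad\gamma_{\nu,d}=\frac2{5\kappa\beta}\operatorname{Re}\big(Z_\nu\zeta^{-\nu d}\big).$$

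Lemma 8(b) applies to both numbers $\epsilon_\nu\zeta^\nu$ and gives $|Z_\nu|\le N^{-5}$. Hence

$$\sum_{d=1}^5|\gamma_{\nu,d}|\le17N^{-5}.\tag{12}$$

The unknowns are ordered as follows:

1. the delay variables $v_{\nu,5},\ldots,v_{\nu,1}$, for $\nu=1,2$;
2. the filter variables $p_{\nu,j,1},\ldots,p_{\nu,j,4}$, for $j=1,\ldots,N$ and $\nu=1,2$;
3. the variables $g_1,h_1,g_2,h_2$;
4. the remaining $n-8N-14\ge1$ variables, each with the equation $x_i=\psi(1)$.

We use the abbreviations

$$\Gamma_\nu=\frac{g_\nu-h_\nu}{1-q},\qquad y_{\nu,0}=\sum_{d=1}^5\gamma_{\nu,d}v_{\nu,d},\qquad y_{\nu,j}=p_{\nu,j,4}\quad(1\le j\le N).$$

In the equations below, each argument of $\psi$ contains an additive constant, which is not displayed and is fixed in Step 2. The delay equations are

$$v_{\nu,1}=\psi(\Gamma_{\bar\nu}'),\qquad v_{\nu,d}=\psi(v_{\nu,d-1}')\quad(2\le d\le5).\tag{13}$$

Writing $p_l$ for $p_{\nu,j,l}$, the filter equations are

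$$\begin{aligned}p_1&=\psi\big(y_{\nu,j-1}+\epsilon_\nu p_2'-(2+2c_j)\epsilon_\nu p_4'\big),&p_2&=\psi(p_1),\\p_3&=\psi(p_2+\epsilon_\nu p_4'),&p_4&=\psi(p_3).\end{aligned}\tag{14}$$

Finally,

$$g_\nu=\psi(y_{\nu,N}),\qquad h_\nu=\psi(y_{\nu,N}).\tag{15}$$

Primed variables always come later in the ordering than the variable being updated, and unprimed ones come earlier. So these equations have the form (11).

Suppose that in (14) we omit the constants, use slopes $t_1,\ldots,t_4\in[q,1]$, and replace a prime by multiplication by $z$. With $u=\epsilon_\nu z$, $\xi=1/(t_1t_2)$ and $\eta=1/(t_3t_4)$, elimination gives

$$p_2=(\eta-u)p_4,\qquad y_{\nu,j-1}=\big[(\xi-u)(\eta-u)+(2+2c_j)u\big]\,y_{\nu,j}.\tag{16}$$

*Step 2: the periodic orbit.* Prescribe

$$g_\nu^{(k)}=\psi\big(\cos(2\pi\nu k/5)+\omega\big),\qquad h_\nu^{(k)}=\psi\big(\cos(2\pi\nu k/5)\big).\tag{17}$$

Then $\Gamma_\nu^{(k)}$ is a constant plus $\kappa\chi(\nu k)$, where $\chi$ is the indicator function of the residues $0,\pm1$ modulo $5$. We have

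$$\chi(k)=\frac35+\frac{1+\sqrt5}5\cos\frac{2\pi k}5+\beta\cos\frac{4\pi k}5.$$

Since $2\bar\nu\equiv\pm\nu\pmod5$, the component of $\Gamma_{\bar\nu}^{(k)}$ at the frequencies $\pm\nu$ is $\kappa\beta\cos(2\pi\nu k/5)$.

First solve (13) and (14) with all slopes equal to one and without constants. Put $v_{\nu,d}^{(k)}=\Gamma_{\bar\nu}^{(k-d)}$. The polynomial $\sum_d\gamma_{\nu,d}z^d$ equals $Z_\nu/(\kappa\beta)$ at $\zeta^\nu$, and it vanishes at the fifth roots of unity other than $\zeta^{\pm\nu}$. Therefore

$$y_{\nu,0}^{(k)}=\operatorname{Re}\big(Z_\nu\zeta^{-\nu k}\big).$$

By (16) with $z=\zeta^\nu$ and $\xi=\eta=1$, the filter equations have a solution of period five with

$$y_{\nu,N}^{(k)}=\operatorname{Re}\zeta^{-\nu k}=\cos(2\pi\nu k/5).$$

Now add a large constant to all delay and filter variables, so that they are positive at every step. The shift changes each linear equation by a constant independent of $k$. Since $\psi(s)=s$ for $s>0$, we can choose the additive constants in (13) and (14) so that the shifted sequences satisfy these equations. We choose the constants in (15) to give (17). This produces an orbit of least period five.

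If $\omega=1$, only $h_1$ and $h_2$ change sign along the orbit. If $\omega=1/2$, exactly $g_1,h_1,g_2,h_2$ do.

*Step 3: the initial vector.* The last unknown has the equation $x_n=1$. In each row $i<n$, add a term $w_{in}(x_n'-1)$ to the argument of $\psi$. These terms vanish on the orbit. From $x^{(0)}=0$, they equal $-w_{in}$ in the first sweep and vanish in all later sweeps. As $\psi$ is a bijection, the $w_{in}$ can be chosen successively so that $x^{(1)}$ lies on the orbit. Each row of $W$ now has at most eight nonzero entries.

*Step 4: the spectral radius.* Suppose that $T_\sigma x=\lambda x$ with $|\lambda|\ge6\delta$, and put $z=1/\lambda$. Then $x=S_\sigma(E+zF)x$. So $x$ satisfies the equations without constants, with slopes in $[q,1]$ and with primes replaced by multiplication by $z$. The variables of the fourth group, including $x_n$, are zero.

Two slopes differ by at most $1-q$, so (15) gives $|\Gamma_\nu|\le|y_{\nu,N}|$. By (12) and (13),

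$$|y_{\nu,0}|\le17N^{-5}(6\delta)^{-5}|y_{\bar\nu,N}|=\frac{17}{(90\log N)^5}|y_{\bar\nu,N}|\le\tfrac12|y_{\bar\nu,N}|.$$

On the other hand, $|\epsilon_\nu z|\le1/6$. Thus (16) and Lemma 8(c) give

$$|y_{\nu,0}|\ge|Q(\epsilon_\nu z)|\,|y_{\nu,N}|.$$

Multiplying these inequalities for $\nu=1,2$ and using Lemma 8(a), we obtain

$$|1+(\delta z)^{4N}|\,|y_{1,N}y_{2,N}|\le\tfrac14|y_{1,N}y_{2,N}|.$$

Hence $y_{\bar\nu,N}=0$ for some $\nu$. Then (15), (13) and (16) show successively that $g_{\bar\nu}$, $h_{\bar\nu}$, all $v_{\nu,d}$ and all $p_{\nu,j,l}$ vanish. In particular $y_{\nu,N}=0$, and the same argument applies with $\nu$ and $\bar\nu$ exchanged. Thus $x=0$, which proves $r(A)\le6\delta$.

*Step 5: attraction in case (ii).* No component vanishes on the orbit, so the iteration is affine near each of its points. Small deviations from the orbit therefore obey a linear recurrence of period five.

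For $\omega=1/2$, the numbers $g_\nu^{(k)}$ and $h_\nu^{(k)}$ have the same sign at every step. From the second sweep on, their deviations are equal, so the deviation of $\Gamma_\nu$ is zero. The deviations of the delay variables vanish after finitely many further sweeps. Those of the filter variables then obey (14) with slopes one and zero input. By (16), the nonzero eigenvalues $\lambda$ of this constant recurrence satisfy $Q(\epsilon_\nu/\lambda)=0$, so $|\lambda|=\delta<1$. All deviations thus decay exponentially, and the orbit is attracting. □

Theorems 1 and 2 together prove (5), and they give the following.

**Corollary 2.** *For every fixed $m\ge2$, we have $r^*(n,m)=\Theta(\log n/n)$ as $n\to\infty$. For $n\ge25000$,*

$$\frac1{2\cdot10^6\,n^3}\le r^*(n,n)\le\frac{800\log n}{n}.$$

## 5 Numerical examples

Both examples can be checked by hand in exact arithmetic. Below, $t_i$ denotes the $i$-th diagonal entry of $S_\sigma$.

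**Example 1.** The condition $r(A)<1$ is already insufficient for $n=3$. Let

$$A=\begin{pmatrix}3&7&10\\0&3&-1\\-1&-10&3\end{pmatrix},\qquad b=\begin{pmatrix}211\\-13\\-21\end{pmatrix}.$$

The GGS method has the periodic orbit

$$(97,-3,23)\ \to\ (1,5,15)\ \to\ (13,1,1)\ \to\ (97,-3,23).$$

The first column of $T_\sigma$ is zero, and its trailing $2\times2$ block has characteristic polynomial

$$\lambda^2-10t_3(t_2-t_1)\lambda+7t_1t_2t_3,\qquad t_i\in[1/4,1/2].$$

At the eight vertices the roots are nonreal, and their largest modulus is $\sqrt{7/8}$. The coefficient pairs of real monic quadratics with both roots in a given closed disc about the origin form a triangle. Our coefficients are affine in each $t_i$, so $r(A)=\sqrt{7/8}$.

Two steps of the orbit have $t=(\frac12,\frac12,\frac12)$, for which the square of the block is $-\frac78I$. The third has $t=(\frac12,\frac14,\frac12)$ and spectral radius $\sqrt7/4$. Hence the orbit is attracting.

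No such example exists for $n=2$. There, $x_2^{(k)}\mapsto x_2^{(k+1)}$ has Lipschitz constant at most $|a_{12}a_{21}|/((a_{11}-1)(a_{22}-1))=r(A)$.

**Example 2.** Corollary 1 is not contained in the convergence theorems of [4, 8]. For $a>1$, let

$$A=a\begin{pmatrix}1&0&1\\1&1&0\\1&1&1\end{pmatrix}.$$

Since $\|(D-E)^{-1}F\|_\infty=1$, condition (3) fails. Since $a_{13}a_{31}>(a-1)^2$, the matrix $A-I$ is not an H-matrix. However, $T_\sigma$ has rank one and trace $a^2t_1t_3(1-at_2)$. Thus $r(A)=a^2/(a-1)^3$, and Corollary 1 applies for all sufficiently large $a$.

## 6 Conclusion

For general matrices with diagonal entries greater than one, the hypotheses of [4] cannot be replaced by any dimension-free bound on the spectral radii of the linear Gauss-Seidel iterations. This remains so for sparse matrices with a prescribed constant diagonal and the zero initial vector. A bound of order $n^{-3}$ does suffice.

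For sequences with at most $m$ oscillating components, the threshold is bounded away from zero when $m=1$ and has order $\log n/n$ for each fixed $m\ge2$. We have not determined its order when all components may oscillate. It remains open whether that case is worse than the case of two.
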